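\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,theorem}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\vare}{\varepsilon}
\newcommand{\tX}{\widetilde X}
\newcommand{\hV}{\widehat V}
\newcommand{\halpha}{\widehat\alpha}
\newcommand{\hbeta}{\widehat\beta}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\htheta}{\widehat\theta}
\newcommand{\talpha}{\widetilde\alpha}
\newcommand{\calpha}{\check\alpha}
\newcommand{\stoch}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\distr}{\stackrel{\mathcal L}{\longrightarrow}}
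\newcommand{\mix}{\stackrel{\mathrm{mix}}{\longrightarrow}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\numberwithin{equation}{subsection}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[subsection]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Arbitrarily many outliers in INAR(1) models}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the first order integer-valued autoregressive model with outliers of
unknown sizes at an arbitrary known, possibly infinite, set of time points.
Suppose that the sample has $N$ clean observations, separated by gaps $d_j$.
For additive outliers forming $R_N$ patches, the Conditional Least Squares (CLS)
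estimator is strongly consistent if and only if $R_N=o(N)$, and it has the
outlier-free normal limit if and only if $R_N=o(\sqrt N)$.
We construct another estimator of the offspring mean $\alpha$, whose rate is
optimal for every pattern of outliers. It is consistent whenever
$\sum_j\alpha^{2d_j}=\infty$, and for Poisson innovations this condition is
necessary for any method.
For innovational outliers, the CLS estimator of $\alpha$ is strongly consistent
and the normalized joint CLS estimator is asymptotically normal, with no condition
on the frequency or the sizes of the outliers. We also determine exactly when the
innovation mean can be estimated consistently.
\end{abstract}

\tableofcontents

\section{Introduction}

The INteger-valued AutoRegressive model of order one (INAR(1)), due to McKenzie
\cite{McK} and Al-Osh and Alzaid \cite{AloAlz}, is a basic model for dependent
counts. Its offspring mean $\alpha$ and innovation mean $\mu$ are commonly estimated
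by Conditional Least Squares (CLS), see Klimko and Nelson \cite{KliNel} and Hall and
Heyde \cite[Section 6.3]{HalHey}.

Following Fox \cite{Fox}, one distinguishes additive outliers, which spoil a single
observation, from innovational ones, which enter the dynamics. Their effect on the
INAR(1) model was described by Barczy, Isp\'any, Pap, Scotto and Silva \cite{BIPSS},
see also their journal papers \cite{BIPSS10,BIPSS12}. For one or two outliers of
unknown sizes at known times, it is proved in \cite{BIPSS} that the CLS estimator of
$(\alpha,\mu)$ is strongly consistent and has the same normal limit as without
outliers, while the estimators of the sizes have random limits and are conditionally
asymptotically normal. A similar treatment of any fixed finite number of outliers is
announced there. Later work on INAR models has concentrated on detection, see Silva
and Pereira \cite{SilPer} and Pedeli and Fried \cite{PedFri}. For linear time series,
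Yang and Sandberg \cite{YanSan} recently obtained consistent estimators under a
contamination rate below $1/2$ by discarding the residuals affected by outliers,
provided that a positive fraction of the sample remains.

An additive outlier of unknown size at a known time is close to a missing value.
For Gaussian models it is known that fitting missing values as parameters differs
from maximum likelihood by a determinant factor, see Pe\~na and Tiao \cite{PenTia}
and G\'omez, Maravall and Pe\~na \cite{GomMarPen}. This factor is the origin of the
bias found below, which is of the type discovered by Neyman and Scott \cite{NeySco}.
Limit theorems for linear models with missing or unequally spaced data, under
regularity conditions on the sampling pattern, go back to Robinson \cite{Rob} and
Dunsmuir and Robinson \cite{DunRob}. Andersson and Karlis \cite{AndKar} give
likelihood methods for INAR(1) models with missing values.

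We know of no earlier result telling how many outliers, and how large ones, an
INAR(1) model can bear. In this paper the only assumption on the set of outlier
times is that infinitely many times are clean. Let $t_1<t_2<\cdots$ be the clean
times, put $t_0=0$ and $d_j=t_j-t_{j-1}$, and let $N$ be the number of clean times
$t_j$, $j\geq1$, in the sample. Under the moment assumptions of \cite{BIPSS} we prove
the following.
\begin{enumerate}
\item Let the outliers be additive and form $R_N$ patches. The CLS estimator is
strongly consistent if and only if $R_N=o(N)$, and the normal limit of \cite{BIPSS}
holds if and only if $R_N=o(\sqrt N)$ (Theorems \ref{T_add_cons} and
\ref{T_add_norm}). The lengths of the patches do not affect these thresholds.
\item A different estimator of $\alpha$ has bounded error in the distance
$(\sum_{j\leq N}(a^{d_j}-\alpha^{d_j})^2)^{1/2}$, uniformly over all patterns
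(Theorem \ref{T_rate}). This gives strongly consistent estimators whenever
$\sum_j\alpha^{2d_j}=\infty$, which allows the clean times to have density zero.
For Poisson innovations neither the rate nor the condition can be improved
(Theorem \ref{T_lower}). A one-step version is asymptotically normal, and it keeps the
outlier-free limit for $R_N=o(N)$ (Theorem \ref{T_onestep}).
\item For innovational outliers at arbitrary times and of arbitrary sizes, the CLS
estimator of $\alpha$ is strongly consistent, and the normalized joint CLS estimator
is asymptotically normal (Theorems \ref{T_inn_cons} and \ref{T_inn_norm}).
\item In the innovational case $\mu$ can be estimated consistently if and only if an
explicit series diverges, whatever the innovation law is (Theorem \ref{T_mu}).
\end{enumerate}
As in \cite{BIPSS}, the times are known and the sizes are deterministic. Optimality
always refers to rates, not to constants.

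Several tools are borrowed. Minimizing a contrast over a net and correcting it by one
Newton step are ideas of Le Cam, see \cite{LeC} and Birg\'e \cite{Bir}. The divergence
condition in item 2 is the analogue of Wu's condition for nonlinear regression
\cite{Wu}. The weights $1/(1+x)$ come from Wei and Winnicki \cite{WeiWin}, and the
recursive analysis of least squares in Section \ref{S_inn} is in the spirit of Lai and
Wei \cite{LaiWei}.

Section \ref{S_model} collects facts about the model and three limit lemmas.
Additive outliers are the subject of Section \ref{S_add}, and innovational outliers
that of Section \ref{S_inn}. The three lemmas are proved in Section \ref{S_app}.

\section{The INAR(1) model}\label{S_model}

\subsection{The model and some preliminaries}

Let $\ZZ_+=\{0,1,\dots\}$ and $\NN=\{1,2,\dots\}$. It saves work to allow a
deterministic input from the start.

\begin{Def}
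Let $Y_0$, $(\vare_k)_{k\in\NN}$ and $(\xi_{k,i})_{k,i\in\NN}$ be independent
$\ZZ_+$-valued random variables, where the $\vare_k$ are distributed as $\vare$ and
the $\xi_{k,i}$ are Bernoulli with mean $\alpha\in(0,1)$. For given
$\theta_k\in\ZZ_+$ put
\begin{equation}\label{model}
 Y_k=\sum_{i=1}^{Y_{k-1}}\xi_{k,i}+\vare_k+\theta_k,\qquad k\in\NN .
\end{equation}
The process with $\theta_k\equiv0$ and the same initial value is the INAR(1) process.
It is denoted by $(X_k)_{k\in\ZZ_+}$.
\end{Def}

Throughout, $\EE X_0^2+\EE\vare^2<\infty$ and $\PP(\vare\ne0)>0$. The \emph{third
moment condition} is $\EE X_0^3+\EE\vare^3<\infty$. We write $\mu=\EE\vare$,
$\sigma^2=\var\vare$, $\beta=(\alpha,\mu)^\top$ and
\[
 m=\frac{\mu}{1-\alpha},\qquad v=\frac{\sigma^2+\alpha\mu}{1-\alpha^2},\qquad
 g_d(a)=\sum_{i=0}^{d-1}a^i,\qquad w_d(a)=\sum_{i=0}^{d-1}a^{2i}.
\]
The letters $c$ and $C$ stand for positive finite non-random constants, which may
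change from line to line.

We realize \eqref{model} as a population in which $\vare_k+\theta_k$ individuals arrive
at time $k$ and every individual survives each step independently with probability
$\alpha$. Let $\cF_k$ be the history of the population up to time $k$. We shall use
four elementary facts.

(a) For $l=k+d>k$, the variable $Y_l$ is the number of survivors from time $k$ plus the
number $J_{k,l}$ of surviving later arrivals. Given $\cF_k$, the first summand is
binomial with parameters $(Y_k,\alpha^d)$, and $J_{k,l}$ is independent of it and of
$\cF_k$. If $\theta$ vanishes on $(k,l]$, then $J_{k,l}$ has the law of
$J_d=\sum_{i=0}^{d-1}\alpha^i\circ\vare_{i+1}$, where $\circ$ denotes independent
binomial thinnings. In that case
\begin{equation}\label{condmom}
\begin{split}
 &\EE(Y_l\,|\,\cF_k)=\alpha^dY_k+\mu g_d(\alpha)=m+\alpha^d(Y_k-m),\\
 &\var(Y_l\,|\,\cF_k)=\sigma_d^2(Y_k),\qquad
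 \sigma_d^2(x):=v(1-\alpha^{2d})+\alpha^d(1-\alpha^d)(x-m).
\end{split}
\end{equation}
In particular $\sigma_1^2(x)=\alpha(1-\alpha)x+\sigma^2$, and
$\sigma_d^2(x)\leq C(1+x)$ for all $d$.

(b) The stationary law is that of $\tX=\lim_dJ_d$. It has mean $m$, variance $v$ and
infinite support. Since $\EE(\alpha^i\circ\vare)^r\leq\alpha^i\EE\vare^r$ for $r\geq1$,
the variable $\tX$ has as many moments as $\vare$. Each $X_k$ is stochastically
dominated by $X_0+\tX$ (independent summands), and $\EE X_k^r\to\EE\tX^r$ for
$r\leq2$, and for $r=3$ under the third moment condition. Moreover,
\begin{equation}\label{covX}
 \cov(X_k,X_l)=\alpha^{l-k}\var X_k,\qquad
 |\cov(f(X_k),f(X_l))|\leq\alpha^{l-k}\EE X_k
\end{equation}
for $k<l$ and $f:\ZZ_+\to[0,1]$. The inequality holds because
$\PP(X_l\ne J_{k,l})\leq\alpha^{l-k}\EE X_k$.

(c) We have $Y_k=X_k+Z_k$, where $Z_k$ is independent of $X_k$ and is a sum of
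independent Bernoulli variables, with mean $z_k=\sum_{s\leq k}\theta_s\alpha^{k-s}$.
This is the decomposition of \cite[Section 4.1]{BIPSS}. Consequently
\begin{equation}\label{harm}
 \EE\frac1{1+Y_k}\leq\int_0^1\EE u^{Z_k}\,du\leq\int_0^1e^{-z_k(1-u)}\,du
 \leq\frac2{1+z_k}.
\end{equation}

(d) With $p=\PP(\vare\neq0)\min(\alpha,1-\alpha)$,
\begin{equation}\label{anti}
 \PP(Y_k=y\,|\,\cF_{k-2})\leq1-p,\qquad k\geq2,\quad y\in\ZZ_+ .
\end{equation}
Indeed, if $\vare_{k-1}\neq0$, then $Y_k$ contains a Bernoulli summand independent of
the rest. It follows that $\PP(|Y_k-x|\geq1/2)\geq p$ for all $x\in\RR$. So, with
$s_k^2=\var Y_k$,
\begin{equation}\label{sizes}
 c\leq s_k^2\leq C(1+z_k),\qquad c(1+z_k)\leq\EE Y_k\leq C(1+z_k),\qquad k\geq2 .
\end{equation}

\subsection{Limit theorems along arbitrary time points}

Without outliers, the CLS estimator of $\beta$ has asymptotic covariance matrix
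$B=H^{-1}AH^{-1}$ (denoted by $B_{\alpha,\vare}$ in \cite{BIPSS}), where
\[
 H=\EE\big[(\tX,1)^\top(\tX,1)\big],\qquad
 A=\EE\big[\sigma_1^2(\tX)\,(\tX,1)^\top(\tX,1)\big].
\]
The ergodic theorem used in that case is not available along an irregular set of
times. The next three lemmas replace it and the accompanying central limit theorem.

\begin{Lem}\label{L_slln}
Let $0\leq t_0<t_1<\cdots$ be integers and $(\tX_k)$ the stationary INAR(1) process.
If the $f_j$ are polynomials of degree at most two with uniformly bounded coefficients,
then
\[
 \frac1N\sum_{j=1}^N\Big(f_j(X_{t_{j-1}},X_{t_j})
 -\EE f_j(\tX_{t_{j-1}},\tX_{t_j})\Big)\to0\qquad\text{a.s.}
\]
\end{Lem}

\begin{Lem}\label{L_wlln}
Assume the third moment condition, and put $W_k=(Y_k-\EE Y_k)/s_k$ for $k\geq2$. Then
$\sup_k\EE|W_k|^3<\infty$. If the real numbers $p_{N,k}$ satisfy
$\sup_N\sum_k|p_{N,k}|<\infty$ and $\sup_k|p_{N,k}|\to0$, then for $r=1,2,3$
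\[
 \sum_{k\geq2}p_{N,k}(W_k^r-\EE W_k^r)\stoch0,\qquad
 \sum_{k\geq0}p_{N,k}(X_k^r-\EE\tX^r)\stoch0 .
\]
\end{Lem}

We write $\mix$ for convergence in distribution which holds under $\PP(\cdot\,|\,E)$ for
every $E\in\bigcup_k\cF_k$ of positive probability. This is what permits conditioning on
finitely many observations.

\begin{Lem}\label{L_clt}
Let $0\leq k_1<l_1\leq k_2<l_2\leq\cdots$, let $\theta$ vanish on each $(k_j,l_j]$, and
put $e_j=Y_{l_j}-\EE(Y_{l_j}\,|\,\cF_{k_j})$. Let $h_{N,j}$, $j\leq N$, be
$\cF_{k_j}$-measurable, with
\[
 \max_{j\leq N}|h_{N,j}|\stoch0,\qquad
 \sum_{j=1}^Nh_{N,j}^2\,\sigma^2_{l_j-k_j}(Y_{k_j})\stoch s^2
\]
for a constant $s^2$. Then $\sum_{j=1}^Nh_{N,j}e_j\mix\cN(0,s^2)$.
\end{Lem}

Two standard results are used repeatedly. The first is Chow's theorem
\cite[Theorem 2.18]{HalHey}. Let $(\zeta_j)$ be martingale differences for a filtration
$(\cG_j)$, let $0<b_j\uparrow\infty$ be predictable, and let $q\in[1,2]$. If
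$\sum_jb_j^{-q}\EE(|\zeta_j|^q\,|\,\cG_{j-1})<\infty$ a.s., then
$\sum_{j\leq N}\zeta_j=o(b_N)$ a.s. The second is the Bretagnolle--Huber inequality
for the Kullback--Leibler divergence,
\begin{equation}\label{BH}
 P(E)+P'(E^c)\geq\tfrac12\exp(-\KL(P,P')),
\end{equation}
valid for all events $E$. For this and for $\KL\leq\chi^2$ see Tsybakov
\cite[Section 2.4]{Tsy}.

\section{The INAR(1) model with additive outliers}\label{S_add}

\subsection{The model}

\begin{Def}
Let $S\subset\NN$ have an infinite complement in $\NN$. Let $\theta_s\in\NN$ for $s\in S$,
and $\theta_k=0$ for $k\notin S$. The process $Y_k=X_k+\theta_k$, $k\in\ZZ_+$, is called an
INAR(1) model with additive outliers on $S$.
\end{Def}

In this section $Y$ has this meaning, and Section \ref{S_model} is applied to $X$ only.
The set $S$ is known and the sizes $\theta_s$ are not. Let $0=t_0<t_1<\cdots$ enumerate
$\ZZ_+\setminus S$. For a sample $Y_0,\dots,Y_n$ define $N$ by $t_N\leq n<t_{N+1}$, and put
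\begin{gather*}
 d_j=t_j-t_{j-1},\qquad U_j=Y_{t_j}=X_{t_j},\qquad V_j=U_j-m,\qquad
 e_j=V_j-\alpha^{d_j}V_{j-1},\\
 R_N=\#\{j\leq N:d_j\geq2\}.
\end{gather*}
Thus $R_N$ is the number of patches (maximal runs) of outliers before $t_N$. By
\eqref{condmom}, the $e_j$ are martingale differences with conditional variances
$\sigma^2_{d_j}(U_{j-1})$.

\subsection{Arbitrarily many outliers, CLS estimation of the two means and of the
outliers' sizes}

As in \cite{BIPSS}, a CLS estimator $(\hbeta_N,(\htheta_{s,N})_s)$, with
$\hbeta_N=(\halpha_N,\hmu_N)^\top$, is a global minimizer of
\[
 Q_n(a,b,\theta')=\sum_{k=1}^n\big(Y_k-\theta_k'-a(Y_{k-1}-\theta_{k-1}')-b\big)^2
\]
over real $a$, $b$ and $\theta_s'$, $s\in S\cap[1,n]$, where $\theta_k'=0$ for $k\notin S$.
We first eliminate the sizes. Put $r_j(a,b)=U_j-a^{d_j}U_{j-1}-b\,g_{d_j}(a)$, so that
$r_j(\beta)=e_j$.

\begin{Lem}\label{L_profile}
For fixed $(a,b)$, the function $Q_n$ has a unique minimizer in $\theta'$, and the minimum is
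\[
 Q_N^*(a,b)=\sum_{j=1}^N\frac{r_j(a,b)^2}{w_{d_j}(a)} .
\]
For $s=t_{j-1}+i$ with $0<i<d_j$ and $j\leq N$, the minimizer is $\theta_s'=Y_s-\pi_s(a,b)$,
where
\[
 \pi_s(a,b)=a^iU_{j-1}+b\,g_i(a)+a^{d_j-i}\frac{w_i(a)}{w_{d_j}(a)}\,r_j(a,b).
\]
\end{Lem}

\noindent{\bf Proof.}
Let $u_1,\dots,u_d$, $d=d_j$, be the residuals in $Q_n$ at the times in $(t_{j-1},t_j]$.
The $d-1$ sizes in this gap parametrize bijectively the hyperplane
$\sum_la^{d-l}u_l=r_j(a,b)$. Its point of least norm is $u_l=a^{d-l}r_j(a,b)/w_d(a)$, with
squared norm $r_j(a,b)^2/w_d(a)$. Solving the recursion with these residuals gives $\pi_s$.
The residuals after $t_N$ are free, and are set to zero.
\proofend

Put $\kappa_d=w_d'(\alpha)/(2w_d(\alpha))$ and $K_N=\sum_{j\leq N}\kappa_{d_j}$. The number
$\alpha\kappa_d$ is the mean of $i$ under the weights $\alpha^{2i}$, $0\leq i<d$. So $\kappa_d$
increases in $d$, $\kappa_1=0$, and
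\begin{equation}\label{KR}
 \frac{\alpha}{1+\alpha^2}R_N\leq K_N\leq\frac{\alpha}{1-\alpha^2}R_N .
\end{equation}
We can now decide when the CLS estimator is consistent.

\begin{Thm}\label{T_add_cons}
{\upshape(i)} Suppose that $R_N/N\to0$. Then, almost surely, the CLS estimator exists and is
unique for all large $n$, and
\[
 \hbeta_N\to\beta,\qquad \htheta_{s,N}\to Y_s-\pi_s(\beta),\quad s\in S .
\]
The last limit has mean $\theta_s$ and positive variance.

{\upshape(ii)} Suppose that $\limsup_NR_N/N>0$. Then there are $\delta>0$ and a non-random
sequence $N_i\to\infty$ such that, almost surely, for all large $i$ the function $Q^*_{N_i}$
has no stationary point with $|a-\alpha|\leq\delta$. In particular, $\halpha_N$ is not even
weakly consistent.
\end{Thm}

\noindent{\bf Proof.}
Let $\cK=[\alpha/2,(1+\alpha)/2]\times[\mu-1,\mu+1]$. On $\cK$ the functions $a^d$, $g_d(a)$,
$1/w_d(a)$ and their first two derivatives are bounded uniformly in $d$. Hence the $j$th
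summand of $Q_N^*$ and its first two derivatives are bounded on $\cK$ by $C\zeta_j$, where
$\zeta_j=1+U_{j-1}^2+U_j^2$. By Lemma \ref{L_slln}, almost surely,
\begin{equation}\label{envelope}
 \sum_{j\leq N}\zeta_j\leq CN+o(N),\qquad
 \sum_{j\leq N,\ d_j\geq2}\zeta_j\leq CR_N+o(N).
\end{equation}
Differentiation gives
\begin{equation}\label{score}
 -\tfrac12\nabla Q_N^*(\beta)=\sum_{j=1}^Ne_j\varphi_j+T_N\begin{bmatrix}1\\0\end{bmatrix},
\end{equation}
where
\[
 \varphi_j=\frac1{w_{d_j}(\alpha)}
 \begin{bmatrix}d_j\alpha^{d_j-1}U_{j-1}+\mu g_{d_j}'(\alpha)\\ g_{d_j}(\alpha)\end{bmatrix},
 \qquad T_N=\sum_{j=1}^N\frac{\kappa_{d_j}e_j^2}{w_{d_j}(\alpha)} .
\]
For the stationary process $e_j\varphi_j$ has mean zero and $e_j^2$ has mean
$v(1-\alpha^2)w_{d_j}(\alpha)$. So Lemma \ref{L_slln} yields
\begin{equation}\label{scorelim}
 -\frac1{2N}\nabla Q_N^*(\beta)=v(1-\alpha^2)\frac{K_N}N\begin{bmatrix}1\\0\end{bmatrix}+o(1)
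 \qquad\text{a.s.}
\end{equation}

(i) Let $Q_N^0$ be the part of $Q_N^*$ with $d_j=1$. It is a quadratic function, and
$Q_N^0\leq Q_N^*$. By Lemma \ref{L_slln} and \eqref{envelope}, almost surely,
\[
 \nabla^2Q_N^0/(2N)\to H,\qquad \nabla Q_N^0(\beta)=o(N),\qquad
 Q_N^*(\beta)-Q_N^0(\beta)=o(N).
\]
Therefore, for all $h\in\RR^2$ and with error terms not depending on $h$,
\[
 N^{-1}\big(Q_N^*(\beta+h)-Q_N^*(\beta)\big)\geq h^\top(H+o(1))h-o(1)|h|-o(1).
\]
As $H$ is positive definite, the closed set $\{Q_N^*\leq Q_N^*(\beta)\}$ lies in a ball around
$\beta$ whose radius tends to zero. So global minimizers exist for large $N$, and they converge
to $\beta$. By \eqref{envelope} again,
\begin{equation}\label{hess}
 \sup_{\cK}\big|\nabla^2Q_N^*/(2N)-H\big|\to0\qquad\text{a.s.}
\end{equation}
Thus $Q_N^*$ is eventually strictly convex on $\cK$, which gives uniqueness.

The limit of $\htheta_{s,N}$ follows from Lemma \ref{L_profile}. In the notation of that lemma,
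it differs from $\theta_s$ by
\[
 X_s-\EE(X_s\,|\,\cF_{t_{j-1}})-\alpha^{d_j-i}\frac{w_i(\alpha)}{w_{d_j}(\alpha)}\,e_j .
\]
This variable is centred. Its conditional variance given $\cF_{t_j-1}$ is a positive multiple of
$\sigma_1^2(X_{t_j-1})$, which has positive expectation because $t_j\geq2$.

(ii) By \eqref{KR} there are $\eta>0$ and a subsequence along which
$v(1-\alpha^2)K_N/N\geq\eta$. Let $\delta\leq\min(\alpha,1-\alpha)/2$, and let $(a,b)$ be a
stationary point with $|a-\alpha|\leq\delta$. The function $Q_N^*$ is quadratic in $b$, with second
derivative $2\sum_jg_{d_j}(a)^2/w_{d_j}(a)\geq2N$. By \eqref{envelope} and \eqref{scorelim},
$|\partial_bQ_N^*(a,\mu)|\leq(C\delta+o(1))N$. Hence $|b-\mu|\leq C\delta+o(1)$, and $(a,b)\in\cK$
if $\delta$ is small and $N$ is large. The same two formulae now give, along the subsequence,
\[
 0=-\partial_aQ_N^*(a,b)/(2N)\geq\eta-C\delta-o(1).
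\]
Here $C$ is non-random and does not depend on $\delta$, and the $o(1)$ term does not depend on
$(a,b)$. For small $\delta$ this is impossible when $N$ is large.
\proofend

\begin{Rem}
The localization in part (i) is needed even for one outlier. The uniqueness proof in
\cite[Lemma 3.2.1]{BIPSS} asks for a positive definite Hessian on the whole parameter space, but
the determinant computed there is negative for $\alpha'=1$ and large $\theta'$.
\end{Rem}

The threshold for the normal limit is lower than the one for consistency.

\begin{Thm}\label{T_add_norm}
Assume the third moment condition. If $R_N/N\to0$, then
\begin{equation}\label{expansion}
 \hbeta_N-\beta=(1-\alpha^2)\frac{K_N}N
 \left(\begin{bmatrix}1\\-m\end{bmatrix}+o(1)\right)+\frac{\Xi_N}{\sqrt N},
 \qquad \Xi_N\mix\cN(0,B),
\end{equation}
where the $o(1)$ term tends to zero almost surely. For an arbitrary set $S$,
\[
 \sqrt N(\hbeta_N-\beta)\distr\cN(0,B)\qquad\text{if and only if}\qquad R_N=o(\sqrt N).
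\]
If $K_N/\sqrt N\to\kappa<\infty$, then $\sqrt N(\hbeta_N-\beta)\mix\cN(\nu,B)$ with
$\nu=\kappa(1-\alpha^2)(1,-m)^\top$. In this case, for $t_{j-1}<s<t_j$ and conditionally on
$U_{j-1}$ and $U_j$,
\[
 \sqrt N\big(\htheta_{s,N}-Y_s+\pi_s(\beta)\big)\distr
 \cN\big(-\nabla\pi_s(\beta)^\top\nu,\ \nabla\pi_s(\beta)^\top B\,\nabla\pi_s(\beta)\big).
\]
\end{Thm}

\noindent{\bf Proof.}
Let $R_N/N\to0$. Since $\nabla Q_N^*(\hbeta_N)=0$ for large $N$, formulae \eqref{score} and
\eqref{hess} give
\[
 \hbeta_N-\beta=(H+o(1))^{-1}\frac1N\Big(\sum_{j\leq N}e_j\varphi_j+T_N(1,0)^\top\Big).
\]
If $R_N\to\infty$, apply Lemma \ref{L_slln} to the increasing sequence formed by the endpoints of
the gaps with $d_j\geq2$. The two endpoints of such a gap are consecutive in this sequence, and at
most $2R_N$ terms are involved in $T_N$. So $T_N=v(1-\alpha^2)K_N+o(R_N)$ a.s. If $R_N$ is bounded,
then $T_N$ and $K_N$ are eventually constant. In both cases
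$T_N=v(1-\alpha^2)K_N(1+o(1))+O(1)$.

For $u\in\RR^2$ put $h_{N,j}=u^\top\varphi_j/\sqrt N$. Then $\sum_j\EE|h_{N,j}|^3\to0$. In
$\sum_jh_{N,j}^2\sigma_{d_j}^2(U_{j-1})$ the terms with $d_j\geq2$ have total expectation
$O(R_N/N)$. The other terms have $\varphi_j=(U_{j-1},1)^\top$, and their sum tends in probability
to $u^\top Au$ by Lemma \ref{L_wlln}. Lemma \ref{L_clt} and the Cram\'er--Wold device give
$N^{-1/2}\sum_je_j\varphi_j\mix\cN(0,A)$. As $H^{-1}(1,0)^\top=(1,-m)^\top/v$, we obtain
\eqref{expansion}.

By \eqref{KR}, the condition $R_N=o(\sqrt N)$ is therefore sufficient. Suppose that it fails. If
$R_N/N\to0$, then $K_N/\sqrt N$ has a limit in $(0,\infty]$ along a subsequence, and
\eqref{expansion} excludes a centred limit. If $R_N/N\not\to0$, Theorem \ref{T_add_cons} (ii)
applies. The remaining statements follow from \eqref{expansion} and the delta method, because
$\pi_s$ is a smooth function determined by $U_{j-1}$ and $U_j$.
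\proofend

\subsection{Arbitrarily many outliers, optimal estimation of the two means}

The failure of CLS is caused by the term $T_N$ in \eqref{score}. We now show how much more the data
allow. For $a,b\in[0,1]$ put
\[
 \rho_N(a,b)=\Big(\sum_{j=1}^N(a^{d_j}-b^{d_j})^2\Big)^{1/2},\qquad
 F_N(a)=\sum_{j=1}^Na^{2d_j}.
\]
Then $\rho_N$ is a metric, and for $a\leq b\leq b'$
\begin{gather}
 \rho_N(a,b)^2+\rho_N(b,b')^2\leq\rho_N(a,b')^2,\label{super}\\
 (b-a)^2F_N(b)\leq\rho_N(a,b)^2\leq F_N(b),\label{rhoF}
\end{gather}
where the last line uses $b^d-a^d\geq b^d(b-a)$.

Define a grid $\cG_N$ by $a_0=0$ and $\rho_N(a_i,a_{i+1})=1$, $a_{i+1}>a_i$, for as long as such a
point exists in $[0,1]$. By \eqref{super} it has at most $N+1$ points. Every point of $[0,1]$ is
within $\rho_N$-distance one of the grid. Put $\bar U_N=N^{-1}\sum_{j=1}^NU_j$,
$\hV_j=U_j-\bar U_N$ and
\[
 L_N(a)=\sum_{j=1}^N\frac{(\hV_j-a^{d_j}\hV_{j-1})^2}{1+U_{j-1}} .
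\]
Let $\talpha_N$ be the smallest minimizer of $L_N$ on $\cG_N$, and let
$\widetilde\mu_N=(1-\talpha_N)\bar U_N$. Only second moments are needed in the next theorem.

\begin{Thm}\label{T_rate}
{\upshape(i)} There is a constant $C$ such that for all sets $S$, all sizes, all $N\in\NN$ and all
$r>0$,
\[
 \PP\big(\rho_N(\talpha_N,\alpha)>r\big)\leq C/r .
\]
The constant is uniform over any class of models in which $p$ is bounded away from zero and
$\EE X_0^2+\EE\vare^2$ is bounded.

{\upshape(ii)} If $\sum_j\alpha^{2d_j}=\infty$, then $(\talpha_N,\widetilde\mu_N)$ is weakly
consistent. There are $N_1<N_2<\cdots$, depending only on $S$, such that the estimator equal to
$(\talpha_{N_i},\widetilde\mu_{N_i})$ for $N_i\leq N<N_{i+1}$ is strongly consistent in every model
with $\sum_j\alpha^{2d_j}=\infty$.
\end{Thm}

\noindent{\bf Proof.}
(i) Write $\rho(a)=\rho_N(a,\alpha)$, $c_j(a)=a^{d_j}-\alpha^{d_j}$, $\omega_j=1/(1+U_{j-1})$ and
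$\delta=\bar U_N-m$. By \eqref{covX} and $\EE V_j=\alpha^{t_j}\EE V_0$, we have
$\EE\delta^2\leq C/N$. Moreover,
\begin{equation}\label{resid}
 \hV_j-a^{d_j}\hV_{j-1}=e_j-(1-\alpha^{d_j})\delta-c_j(a)\hV_{j-1}.
\end{equation}
Let $\langle x,y\rangle=\sum_{j\leq N}\omega_jx_jy_j$, with norm $\|\cdot\|$, and put
\[
 D(a)=\sum_{j\leq N}\omega_jc_j(a)^2V_{j-1}^2,\qquad
 M(a)=\sum_{j\leq N}\omega_jc_j(a)V_{j-1}e_j,\qquad
 \Gamma=5N\delta^2+2|\delta|\,\|e\| .
\]
With $f_j=c_j(a)\hV_{j-1}$ and $\gamma_j=(1-\alpha^{d_j})\delta$, formula \eqref{resid} gives
\[
 L_N(a)-L_N(\alpha)=\|f\|^2+2\langle\gamma,f\rangle-2M(a)+2\delta\langle e,c(a)\rangle .
\]
Since $\omega_j\leq1$ and $|c_j(a)|\leq1$, we have
\[
 \tfrac12D(a)-N\delta^2\leq\|f\|^2\leq2D(a)+2N\delta^2,\qquad
 2|\langle\gamma,f\rangle|\leq\tfrac12\|f\|^2+2N\delta^2,
\]
and $|\langle e,c(a)\rangle|\leq\|e\|\rho(a)$. Hence
\begin{equation}\label{basic}
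\begin{split}
 \tfrac14D(a)-2|M(a)|-\Gamma(1+\rho(a))&\leq L_N(a)-L_N(\alpha)\\
 &\leq3D(a)+2|M(a)|+\Gamma(1+\rho(a)).
\end{split}
\end{equation}
As $|\omega_jV_{j-1}|\leq1+m$ and the $e_j$ are martingale differences with bounded second moments,
\begin{equation}\label{moments}
 \EE\Gamma\leq C,\qquad \EE D(a)\leq C\rho(a)^2,\qquad
 \EE(M(a)-M(b))^2\leq C\rho_N(a,b)^2,
\end{equation}
and $M(\alpha)=0$. The upper bound in \eqref{basic}, at a grid point with $\rho(a)\leq1$, shows that
$\Lambda=(L_N(\talpha_N)-L_N(\alpha))^+$ satisfies $\EE\Lambda\leq C$.

Fix $r\geq2$, and let $\mathcal S$ be the set of grid points $a>\alpha$ with $r<\rho(a)\leq2r$. We
bound $\PP(\talpha_N\in\mathcal S)$, and may assume that $\mathcal S\neq\emptyset$. Let $a_*>\alpha$
satisfy $\rho(a_*)=r$. For $a\in\mathcal S$, monotonicity of the $c_j$ gives
\[
 D(a)\geq D(a_*)\geq\frac1{4m+6}\sum_{j\leq N}c_j(a_*)^2\,\mathbf 1\{|V_{j-1}|\geq1/2\}.
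\]
By \eqref{anti}, which applies for $j\geq3$, the last sum has mean at least $p(r^2-2)\geq pr^2/2$. By
\eqref{covX} its variance is at most $C\sum_jc_j(a_*)^4\leq Cr^2$. Chebyshev's inequality gives
\begin{equation}\label{Dlow}
 \PP(D(a_*)<cr^2)\leq C/r^2 .
\end{equation}
By \eqref{super}, the set $\mathcal S$ has at most $4r^2+1$ points. A maximal subset $\mathcal S'$ with
mutual $\rho_N$-distances at least $\sqrt r$ has at most $4r+1$ points, and every $a\in\mathcal S$ is
within $\sqrt r$ of some $a'\in\mathcal S'$. So \eqref{moments} yields
\begin{equation}\label{chain}
 \EE\max_{a\in\mathcal S}M(a)^2\leq2\sum_{b\in\mathcal S'}\EE M(b)^2
 +2\sum_{a\in\mathcal S}\EE(M(a)-M(a'))^2\leq Cr^3 .
\end{equation}
If $\talpha_N\in\mathcal S$, then the lower bound in \eqref{basic} implies
\[
 \tfrac14D(a_*)\leq2\max_{a\in\mathcal S}|M(a)|+\Gamma(1+2r)+\Lambda .
\]
By \eqref{Dlow}, \eqref{chain} and Markov's inequality, this has probability at most $C/r$. The grid
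points below $\alpha$ are handled in the same way. Summing over $r,2r,4r,\dots$ proves the bound for
$r\geq2$, and for $r<2$ it is trivial. All constants depend only on upper bounds for $1/p$ and
$\EE X_0^2+\EE\vare^2$.

(ii) By \eqref{rhoF}, $|\talpha_N-\alpha|\leq\rho(\talpha_N)F_N(\alpha)^{-1/2}$, and
$\bar U_N\to m$ a.s.\ by Lemma \ref{L_slln}. This gives weak consistency. The set
$\mathcal A=\{a\in(0,1):\sum_ja^{2d_j}=\infty\}$ is empty or an interval with right endpoint $1$. In the
latter case choose $b_i\in\mathcal A$ such that every point of $\mathcal A$ is at least $b_i$ for all
large $i$. Then choose $N_i$ with $F_{N_i}(b_i)\geq i^6$. For $\alpha\in\mathcal A$ and large $i$ we get
$\PP(|\talpha_{N_i}-\alpha|>1/i)\leq C/i^2$, and the Borel--Cantelli lemma applies.
\proofend

One Newton step turns this into an asymptotically normal estimator. Put $\dot c_j(a)=d_ja^{d_j-1}$ and
\[
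 \calpha_N(a)=a+\frac{\sum_{j\leq N}\dot c_j(a)\hV_{j-1}(\hV_j-a^{d_j}\hV_{j-1})}
 {\sum_{j\leq N}\dot c_j(a)^2\hV_{j-1}^2},
\]
with $0/0=0$. Let $\calpha_N=\calpha_N(\talpha_N)$ and $\check\mu_N=(1-\calpha_N)\bar U_N$. Define
\begin{gather*}
 I_N=\sum_{j=1}^N\dot c_j(\alpha)^2,\qquad \gamma_{N,j}=\sum_{i=j}^N\alpha^{t_i-t_j},\qquad
 \psi_{N,j}(x)=\Big(\frac{\dot c_j(\alpha)(x-m)}{v\sqrt{I_N}},\ \frac{\gamma_{N,j}}{\sqrt N}\Big)^\top,\\
 \Sigma_N=\sum_{j=1}^N\EE\big[\sigma_{d_j}^2(\tX)\,\psi_{N,j}(\tX)\psi_{N,j}(\tX)^\top\big].
\end{gather*}

\begin{Thm}\label{T_onestep}
Assume the third moment condition and $I_N/(\log N)^2\to\infty$. Then the eigenvalues of $\Sigma_N$ stay
bounded away from zero and infinity, and
\[
 \Sigma_N^{-1/2}\begin{bmatrix}\sqrt{I_N}\,(\calpha_N-\alpha)\\ \sqrt N\,(\bar U_N-m)\end{bmatrix}
 \mix\cN(0,\Id).
\]
If $R_N/N\to0$, then the condition on $I_N$ holds and
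$\sqrt N(\calpha_N-\alpha,\check\mu_N-\mu)^\top\mix\cN(0,B)$.
\end{Thm}

\noindent{\bf Proof.}
We keep the notation of the previous proof. Fix $K>0$, let $\mathcal I_N$ be the interval
$|a-\alpha|\leq KI_N^{-1/2}$, and put $\eta_j=\sup_{a\in\mathcal I_N}|\dot c_j(a)-\dot c_j(\alpha)|$. For a
suitable $C_0$ and large $N$, we have $\eta_j\leq d_j((1+\alpha)/2)^{d_j-1}\leq1/N$ whenever
$d_j>C_0\log N$. For the other indices,
\[
 \eta_j/\dot c_j(\alpha)\leq\big(1+K\alpha^{-1}I_N^{-1/2}\big)^{C_0\log N}-1\to0 .
\]
Hence $\sum_{j\leq N}\eta_j^2=o(I_N)$, and so $\rho(\alpha\pm KI_N^{-1/2})\to K$. By Theorem \ref{T_rate},
$\limsup_N\PP(\talpha_N\notin\mathcal I_N)\leq C/K$. By \eqref{super}, the number of grid points in
$\mathcal I_N$ stays bounded. The grid is non-random, so the expansion
\begin{equation}\label{linear}
 \sqrt{I_N}\,(\calpha_N(a_N)-\alpha)=\frac1v\sum_{j\leq N}b_jV_{j-1}e_j+o_\PP(1),\qquad
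 b_j=\dot c_j(\alpha)/\sqrt{I_N},
\end{equation}
holds for $a_N=\talpha_N$ as soon as it holds for each $K$ and each non-random sequence
$a_N\in\mathcal I_N$.

Take such a sequence and put $b_j'=\dot c_j(a_N)/\sqrt{I_N}$. Then $\sum_jb_j^2=1$, $\max_jb_j\to0$ and
$\sum_j(b_j'-b_j)^2\to0$. By \eqref{resid}, the left side of \eqref{linear} equals
\[
 \frac{\sum_jb_j'\hV_{j-1}\big(e_j-(1-\alpha^{d_j})\delta\big)
 +\sum_jb_j'\hV_{j-1}^2\big((a_N-\alpha)\dot c_j(a_N)-c_j(a_N)\big)}
 {\sum_j(b_j')^2\hV_{j-1}^2}.
\]
The denominator tends to $v$ in probability, by Lemma \ref{L_wlln} and $\delta\stoch0$. The second sum in
the numerator has $L_1$-norm at most $C|a_N-\alpha|\sum_jb_j'\eta_j\to0$. The first sum is
\[
 \sum_jb_j'V_{j-1}e_j-\delta\sum_jb_j'e_j-\delta\sum_jb_j'(1-\alpha^{d_j})V_{j-1}
 +\delta^2\sum_jb_j'(1-\alpha^{d_j}).
\]
The two sums multiplied by $\delta$ are bounded in $L_2$, by orthogonality and by \eqref{covX}. The last
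term is $O_\PP(N^{-1/2})$. Since $\sup_j\EE V_{j-1}^2e_j^2<\infty$, replacing $b_j'$ by $b_j$ in the leading
term causes an error which tends to zero in $L_2$. This proves \eqref{linear}.

Iterating $V_j=\alpha^{d_j}V_{j-1}+e_j$ gives $\delta=N^{-1}\sum_j\gamma_{N,j}e_j+O_\PP(1/N)$. So the vector
in the theorem is $\sum_j\psi_{N,j}(U_{j-1})e_j+o_\PP(1)$. The matrices
$\EE[\sigma_d^2(\tX)(\tX-m,1)^\top(\tX-m,1)]$ are positive definite, because $\tX$ has infinite support and
$\sigma_d^2(x)>0$ for $x\geq1$. They converge to $\operatorname{diag}(v^2,v)$ as $d\to\infty$, so their
eigenvalues lie in a compact subset of $(0,\infty)$. Since $1\leq\gamma_{N,j}\leq1/(1-\alpha)$ and
$\sum_jb_j^2=1$, the same holds for $\Sigma_N$.

For a unit vector $u$, put $h_{N,j}=u^\top\Sigma_N^{-1/2}\psi_{N,j}(U_{j-1})$. Then
$\sum_j\EE|h_{N,j}|^3\to0$. The variable $h_{N,j}^2\sigma_{d_j}^2(U_{j-1})$ is a cubic polynomial in
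$U_{j-1}$ with coefficients bounded by $C(b_j^2+1/N)$. By Lemma \ref{L_wlln}, the sum of these variables
tends to one in probability. Lemma \ref{L_clt} gives the first limit.

Let $R_N/N\to0$. Then $I_N/N\to1$. For fixed $L$, all but $o(N)$ indices $j$ satisfy $j+L\leq N$ and
$d_j=\dots=d_{j+L}=1$, and for them $|\gamma_{N,j}-1/(1-\alpha)|\leq\alpha^L/(1-\alpha)$. Hence
$\Sigma_N\to\EE[\sigma_1^2(\tX)\psi\psi^\top]$ with $\psi=((\tX-m)/v,\,1/(1-\alpha))^\top$. Finally,
$\check\mu_N-\mu=(1-\alpha)\delta-\bar U_N(\calpha_N-\alpha)$, and
\[
 \begin{bmatrix}1&0\\-m&1-\alpha\end{bmatrix}\psi=H^{-1}\begin{bmatrix}\tX\\1\end{bmatrix},
\]
so the limiting covariance matrix is $B$.
\proofend

It remains to show that Theorem \ref{T_rate} cannot be improved. Fix $m>0$. Let $\PP_{a,\theta}$ be the law
of $Y$ when the offspring mean is $a$, the sizes are $\theta\in\NN^S$, and $X_0$ and $\vare$ are Poisson with
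means $m$ and $m(1-a)$.

\begin{Thm}\label{T_lower}
Let $\mathcal I\subset(0,1)$ be a compact interval. There is a constant $C=C(m,\mathcal I)$ such that for all
$S$, all $n$, all $a,a'\in\mathcal I$ and every $[0,1]$-valued estimator $T_n=T_n(Y_0,\dots,Y_n)$,
\begin{equation}\label{lower}
 \max_{b\in\{a,a'\}}\ \sup_{\theta}\ \PP_{b,\theta}\Big(\varrho(T_n,b)\geq\tfrac12\varrho(a,a')\Big)
 \geq\tfrac14\exp\big(-C\rho_N(a,a')^2\big),
\end{equation}
where $\varrho$ is either $\rho_N$ or the Euclidean distance.

If $\sum_j\alpha^{2d_j}<\infty$ and $0<\alpha'<\alpha$, then no sequence of estimators of the offspring mean,
or of the innovation mean, is weakly consistent under all the laws $\PP_{\alpha,\theta}$ and
$\PP_{\alpha',\theta}$, $\theta\in\NN^S$.
\end{Thm}

\noindent{\bf Proof.}
Under these laws $X$ is stationary, with Poisson marginal law $\Pi$ of mean $m$. The pair $(U_{j-1},U_j)$ has
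the law $\Pi_q$ of $(\zeta_0+\zeta_1,\zeta_0+\zeta_2)$. Here $q=a^{d_j}$, and $\zeta_0,\zeta_1,\zeta_2$ are
independent Poisson variables with means $mq$, $m(1-q)$, $m(1-q)$. We first show that
\begin{equation}\label{klpair}
 \KL(\Pi_q,\Pi_{q'})\leq C(q-q')^2\qquad\text{for } q=a^d,\ q'=(a')^d,\ d\in\NN .
\end{equation}
If $(\max\mathcal I)^d>1/10$, then $d$ is bounded and $q,q'$ lie in a fixed compact subset of $(0,1)$. The
divergence between Poisson laws with means $\lambda$ and $\lambda'$ is at most
$(\lambda-\lambda')^2/\lambda'$, so \eqref{klpair} follows by data processing.

Otherwise $q,q'\leq1/10$. The density of $\Pi_q$ with respect to $\Pi\otimes\Pi$ is
\[
 k_q(x,y)=e^{mq}\sum_{i\geq0}\binom xi\binom yi\,i!\,(q/m)^i(1-q)^{x+y-2i},
\]
an entire function of $q$. The term $i=0$ gives $k_{q'}(x,y)\geq(9/10)^{x+y}$. Cauchy's estimate on the disc
of radius $1/5$ gives
\[
 |k_q(x,y)-k_{q'}(x,y)|\leq10\,|q-q'|\,e^{m/5}(6/5)^{x+y}
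 \sum_{i\geq0}\binom xi\binom yi\frac{i!}{(5m)^i}.
\]
Let $\zeta$ have law $\Pi$. By Minkowski's inequality and $\binom\zeta i\leq2^\zeta$,
\begin{align*}
 \chi^2(\Pi_q,\Pi_{q'})^{1/2}
 &\leq C|q-q'|\sum_{i\geq0}\frac{i!}{(5m)^i}\,\EE\Big[\binom\zeta i^2(8/5)^\zeta\Big]\\
 &\leq C|q-q'|\sum_{i\geq0}\frac{i!}{(5m)^i}\,\EE\Big[\binom\zeta i(16/5)^\zeta\Big]
 =C|q-q'|\,e^{11m/5}\sum_{i\geq0}(16/25)^i .
\end{align*}
This proves \eqref{klpair}. By the chain rule, the divergence between the laws of $(U_0,\dots,U_N)$ under $a$
and $a'$ is at most $C\rho_N(a,a')^2$.

Now draw the sizes independently of each other and of $X$, with $\theta_s$ uniform on $\{1,\dots,2^sL\}$,
$L\in\NN$. Replacing every $Y_s=X_s+\theta_s$, $s\in S$, by $\theta_s$ changes the law of the whole sequence
by at most $\sum_s\EE X_s/(2^sL)\leq m/L$ in total variation. After this replacement, the observations on $S$
are independent of the $U_j$, and their law does not depend on the parameter. Apply \eqref{BH} to the event
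$\{\varrho(T_n,a)\geq\varrho(a,a')/2\}$ and use the triangle inequality. It follows that \eqref{lower} holds
with the supremum replaced by the average over $\theta$, and with $m/L$ subtracted on the right. Letting
$L\to\infty$ proves \eqref{lower}.

If $\sum_j\alpha^{2d_j}<\infty$, then $\rho_N(\alpha,\alpha')$ is bounded by \eqref{rhoF}. For a fixed large
$L$, the averaged error probability therefore stays above a positive constant for all $n$. By dominated
convergence, this rules out consistency for all $\theta$. Since the innovation mean is $m(1-a)$, the same
holds for its estimators.
\proofend

\begin{Rem}
If every second observation is an outlier, then the CLS estimator is inconsistent and no two clean
observations are adjacent, but $\calpha_N$ is asymptotically normal at rate $\sqrt N$. If
$d_j=\lceil c\log(j+1)\rceil$, then the clean times have density zero, and $\sum_j\alpha^{2d_j}=\infty$
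exactly when $\alpha\geq e^{-1/(2c)}$.
\end{Rem}

\section{The INAR(1) model with innovational outliers}\label{S_inn}

\subsection{The model}

\begin{Def}
Let $S\subset\NN$ have an infinite complement in $\NN$. The process \eqref{model}, with $\theta_s\in\NN$ for
$s\in S$ and $\theta_k=0$ for $k\notin S$, is called an INAR(1) model with innovational outliers on $S$.
\end{Def}

Again $S$ is known, $t_1<t_2<\cdots$ enumerate $\NN\setminus S$, and $N$ is the number of these times up to
$n$. In this section we put
\[
 x_j=Y_{t_j-1},\qquad e_j=Y_{t_j}-\alpha x_j-\mu,\qquad \varphi_j=(x_j,1)^\top,
\]
\[
 \lambda_j=1+z_{t_j-1}=1+\sum_{s<t_j}\theta_s\alpha^{t_j-1-s}.
\]
Given $\cF_{t_j-1}$, the variable $e_j$ has mean zero and variance $\sigma_1^2(x_j)$. No bound on the
$\lambda_j$ is assumed unless it is stated.

\subsection{Arbitrarily many outliers, CLS estimation of the two means and of the outliers' sizes}

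The CLS criterion is $\sum_{k\leq n}(Y_k-aY_{k-1}-b-\theta_k')^2$, with $\theta_k'=0$ for $k\notin S$. Let
$\bar x_N$ and $\bar e_N$ be the means of the first $N$ terms, and put
\[
 D_N=\sum_{j\leq N}(x_j-\bar x_N)^2,\qquad H_N=\sum_{j\leq N}\varphi_j\varphi_j^\top .
\]

\begin{Lem}\label{L_design}
Almost surely, $\liminf_ND_N/N\geq p/6$. Hence, for all large $n$, the CLS estimator exists, is unique, and
satisfies
\begin{equation}\label{ols}
 H_N(\hbeta_N-\beta)=\sum_{j\leq N}\varphi_je_j,\qquad
 \htheta_{s,N}=Y_s-\halpha_NY_{s-1}-\hmu_N .
\end{equation}
\end{Lem}

\noindent{\bf Proof.}
We have $D_N\geq\frac12\sum_{i\leq N/3}\mathbf 1\{x_{3i}\neq x_{3i-2}\}$. The variable $x_{3i-2}$ and the
first $i-1$ indicators are $\cF_{t_{3i}-3}$-measurable. By \eqref{anti}, the $i$th indicator has conditional
mean at least $p$. Chow's theorem gives the first claim. Each $\theta_s'$ annihilates one residual, and what
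remains is a linear regression on the clean times, with $\det H_N=ND_N$.
\proofend

In contrast with the additive case, no pattern can spoil the estimator of the offspring mean.

\begin{Thm}\label{T_inn_cons}
{\upshape(i)} For every $S$ and all sizes, $\halpha_N-\alpha=o(N^{-\gamma})$ almost surely for each
$\gamma<1/4$.

{\upshape(ii)} Suppose that $\sum_{j\leq N}\lambda_j=O(N^{1+\gamma})$ for some $\gamma<1/4$. This holds for
every $S$ if the sizes are bounded. Then, almost surely, $\hmu_N\to\mu$ and
$\htheta_{s,N}\to Y_s-\alpha Y_{s-1}-\mu$ for all $s\in S$.
\end{Thm}

\noindent{\bf Proof.}
(i) Put $\Delta_j=\frac{j-1}j(x_j-\bar x_{j-1})$ for $j\geq2$. The updating formulae for sample variances and
covariances give $\Delta_j^2\leq D_j-D_{j-1}$ and
\begin{equation}\label{welford}
 D_N(\halpha_N-\alpha)=\sum_{j\leq N}(x_j-\bar x_N)e_j
 =\sum_{j=2}^N\Delta_je_j-\sum_{j=2}^N\Delta_j\bar e_{j-1}.
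\end{equation}
Below, $\zeta$ denotes an a.s.\ finite random constant. Since $(x_i-x_1)^2\leq2D_j$ for $i\leq j$,
\begin{equation}\label{xD}
 1+x_i\leq\zeta(1+D_j)^{1/2},\qquad i\leq j .
\end{equation}
Fix $\eta\in(0,1/4)$. By \eqref{xD},
\[
 \sum_{j\geq2}\frac{\Delta_j^2\sigma_1^2(x_j)}{(1+D_j)^{3/2+2\eta}}
 \leq\zeta\sum_{j\geq2}\frac{D_j-D_{j-1}}{(1+D_j)^{1+2\eta}}<\infty .
\]
So Chow's theorem gives $\sum_{j=2}^N\Delta_je_j=o(D_N^{3/4+\eta})$.

Let $\Lambda_j=\sum_{i\leq j}(1+x_i)$. Then $\sum_j\sigma_1^2(x_j)/\Lambda_j^{1+\eta}<\infty$, and Chow's
theorem together with \eqref{xD} gives
\begin{equation}\label{ebar}
 \bar e_j^{\,2}\leq\zeta\Lambda_j^{1+\eta}/j^2\leq\zeta j^{\eta-1}(1+D_j)^{(1+\eta)/2}.
\end{equation}
By Lemma \ref{L_design}, $N=O(D_N)$. Hence
$\sum_{j\leq N}\bar e_j^{\,2}=O(N^\eta D_N^{(1+\eta)/2})=O(D_N^{(1+3\eta)/2})$. By the Cauchy--Schwarz
inequality, the last sum in \eqref{welford} is $O(D_N^{3/4+3\eta/4})$. Altogether,
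$\halpha_N-\alpha=o(D_N^{\eta-1/4})=o(N^{\eta-1/4})$.

(ii) Let $\gamma<\gamma'<1/4$. Since $\EE(1+x_j)\leq C\lambda_j$, summation by parts shows that
$\sum_j(1+x_j)/j^{1+\gamma'}$ has finite expectation. By Kronecker's lemma, $\Lambda_N=o(N^{1+\gamma'})$ a.s.
So $\bar x_N=o(N^{\gamma'})$, and $\bar e_N\to0$ by the first bound in \eqref{ebar}. Now use
$\hmu_N-\mu=\bar e_N-(\halpha_N-\alpha)\bar x_N$, part (i) and \eqref{ols}.
\proofend

Asymptotic normality holds for all patterns and sizes, even when $\hmu_N$ is not consistent. Put
\[
 \widehat G_N=\sum_{j\leq N}\sigma_1^2(x_j)\varphi_j\varphi_j^\top,\qquad G_N=\EE\widehat G_N .
\]

\begin{Thm}\label{T_inn_norm}
Assume the third moment condition. For every $S$ and all sizes,
\[
 G_N^{-1/2}H_N(\hbeta_N-\beta)\mix\cN(0,\Id),\qquad G_N^{-1/2}\widehat G_NG_N^{-1/2}\stoch\Id .
\]
In particular, $(\hbeta_N-\beta)^\top H_N\widehat G_N^{-1}H_N(\hbeta_N-\beta)\distr\chi_2^2$, and this
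expression does not involve the sizes.

If $\sum_{j\leq N}(\lambda_j-1)^3=o(N)$, then $\sqrt N(\hbeta_N-\beta)\mix\cN(0,B)$. In this case, for
$s\in S$ and conditionally on $Y_{s-1}$,
\[
 \sqrt N\big(\htheta_{s,N}-(Y_s-\alpha Y_{s-1}-\mu)\big)\distr
 \cN\big(0,\,(Y_{s-1},1)B(Y_{s-1},1)^\top\big).
\]
\end{Thm}

\noindent{\bf Proof.}
For $j\geq3$ write $x_j=\EE x_j+\varsigma_jW_{(j)}$, where $\varsigma_j=s_{t_j-1}$ and $W_{(j)}=W_{t_j-1}$.
For $u=(u_1,u_2)^\top$ put
\[
 h_j=u^\top\varphi_j=\ell_j+u_1\varsigma_jW_{(j)},\qquad \ell_j=u_1\EE x_j+u_2 .
\]
We have $\sigma_1^2(x_j)\geq c(1+x_j)$ for $j\geq3$. This is clear if $\sigma^2>0$. If $\sigma^2=0$, then
$\vare\geq1$ and so $x_j\geq1$. By Lemma \ref{L_wlln}, $\|h_j\|_3\leq C\|h_j\|_2$, and then H\"older's
inequality gives $\|h_j\|_1\geq c\|h_j\|_2$. The Cauchy--Schwarz inequality and \eqref{harm} yield
\begin{equation}\label{Glow}
 \EE[\sigma_1^2(x_j)h_j^2]\geq\frac{c\,(\EE|h_j|)^2}{\EE(1+x_j)^{-1}}
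 \geq c\lambda_j(\ell_j^2+u_1^2\varsigma_j^2),\qquad j\geq3 .
\end{equation}
As $\varsigma_j\geq c$, it follows that $u^\top G_Nu\uparrow\infty$ for each $u\neq0$. By compactness of the
unit circle, the smallest eigenvalue of $G_N$ tends to infinity.

Fix a unit vector $y$, and from now on take $u=G_N^{-1/2}y$. Then $|u|\to0$ and
$\sum_{j\leq N}\EE[\sigma_1^2(x_j)h_j^2]=1$. The indices $j=1,2$ are negligible, since $|u|\to0$. For
$3\leq j\leq N$ put $a_j=\lambda_j^{1/2}|\ell_j|$ and $b_j=\lambda_j^{1/2}|u_1|\varsigma_j$. By \eqref{Glow},
$\sum_j(a_j^2+b_j^2)\leq C$. Together with \eqref{sizes}, this gives
\begin{gather*}
 |\ell_j|\leq C\min(\lambda_j^{-1/2},\lambda_j|u|)\leq C|u|^{1/3},\\
 b_j\leq C\lambda_j|u_1|\leq C|u_1|\EE x_j\leq C(|\ell_j|+|u_2|).
\end{gather*}
Thus $\max_j(|\ell_j|+b_j)\to0$. Consequently $\sum_j\EE|u_1\varsigma_jW_{(j)}|^3\leq C\sum_jb_j^3\to0$, and
$\max_j|h_j|\stoch0$. Next,
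\[
 \sigma_1^2(x_j)h_j^2=\big(\sigma_1^2(\EE x_j)+\alpha(1-\alpha)\varsigma_jW_{(j)}\big)
 \big(\ell_j+u_1\varsigma_jW_{(j)}\big)^2 .
\]
By \eqref{sizes}, the coefficients of $W_{(j)}$, $W_{(j)}^2$ and $W_{(j)}^3$ in this polynomial are bounded by
$C(a_j+b_j)(|\ell_j|+b_j)$. These bounds have a bounded sum, and their maximum tends to zero. Lemma
\ref{L_wlln} therefore gives $\sum_{j\leq N}\sigma_1^2(x_j)h_j^2\stoch1$. By polarization, this is the
statement on $\widehat G_N$. Lemma \ref{L_clt} gives $\sum_jh_je_j\mix\cN(0,1)$, and \eqref{ols} together
with the Cram\'er--Wold device proves the first limit.

Suppose that $\sum_{j\leq N}(\lambda_j-1)^3=o(N)$. Since $\EE Z_k^3\leq z_k^3+3z_k^2+z_k$, H\"older's
inequality gives $\sum_{j\leq N}\EE Z_{t_j-1}^3=o(N)$. By H\"older's inequality again, replacing $x_j$ by
$X_{t_j-1}$ changes $H_N/N$ and $\widehat G_N/N$ by $o(1)$ in $L_1$. So $H_N/N\stoch H$ by Lemma
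\ref{L_slln}, and $G_N/N\to A$ by fact (b). The last two statements follow from the first limit and
\eqref{ols}.
\proofend

\subsection{Arbitrarily many outliers, estimability of the mean of the innovation distribution}

Large outliers can hide the innovations in the binomial noise of their own survivors. The last theorem says
exactly when this happens. Put $\omega_j=1/(1+x_j)$. Let $\nu_N$ be the largest $i\leq N$ such that
$x_1,\dots,x_i\leq\log N$, and define, as soon as there is such an $i\geq1$,
\[
 \widetilde\mu_N=\frac{\sum_{j\leq\nu_N}\omega_j(Y_{t_j}-\halpha_Nx_j)}{\sum_{j\leq\nu_N}\omega_j}.
\]

\begin{Thm}\label{T_mu}
{\upshape(i)} If $\sum_j1/\lambda_j=\infty$, then $\widetilde\mu_N\to\mu$ almost surely.

{\upshape(ii)} Let $\sum_j1/\lambda_j<\infty$, and let $\xi$ be a Bernoulli variable with mean $\alpha$,
independent of $\vare$. Keep $\alpha$, $S$ and the law of $Y_0$ fixed. Consider the model with innovation
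$\vare+\xi$ and sizes $\theta_s$, and the models with innovation $\vare$ and sizes
$\theta_s'\in\{\theta_s,\theta_s+1\}$. No sequence of estimators of the innovation mean is weakly consistent
in all of them.
\end{Thm}

Note that $\sum_j1/\lambda_j$ is finite in each of the models in part (ii).

\medskip
\noindent{\bf Proof.}
(i) Let $E=\{\sum_j\omega_j\leq K\}$. By the Cauchy--Schwarz inequality,
\[
 K\geq\sum_j\EE(\mathbf 1_E\,\omega_j)\geq\PP(E)^2\sum_j\frac1{\EE(1+x_j)}
 \geq c\,\PP(E)^2\sum_j\frac1{\lambda_j}.
\]
So $\PP(E)=0$ for every $K$, that is, $\Omega_i=\sum_{j\leq i}\omega_j\to\infty$ a.s. Since
$\sum_j\omega_j^2\sigma_1^2(x_j)/\Omega_j^2\leq C\sum_j\omega_j/\Omega_j^2<\infty$, Chow's theorem gives
$\sum_{j\leq i}\omega_je_j=o(\Omega_i)$. Now $\nu_N\to\infty$, and
\[
 |\widetilde\mu_N-\mu|\leq\Omega_{\nu_N}^{-1}\Big|\sum_{j\leq\nu_N}\omega_je_j\Big|
 +|\halpha_N-\alpha|\log N\to0
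\]
by Theorem \ref{T_inn_cons} (i).

(ii) Let $P'$ be the law of $Y$ in the first model. Let $P$ be the mixture of the other models, in which the
$\theta_s'-\theta_s$ are independent copies of $\xi$. Under both laws $Y$ is a Markov chain, and the
transitions at the times in $S$ coincide. At a clean time, starting from $x$, the new value is $\vare$ plus a
binomial variable. Its parameters are $(x,\alpha)$ under $P$ and $(x+1,\alpha)$ under $P'$. The likelihood
ratio of these two binomial laws at $i$ is $(x+1-i)/((x+1)(1-\alpha))$. So their $\chi^2$-divergence equals
$\alpha/((1-\alpha)(x+1))$. By the chain rule, data processing and \eqref{harm}, the divergence between the
laws of $(Y_0,\dots,Y_n)$ is at most
\[
 \frac{\alpha}{1-\alpha}\sum_j\EE_P\frac1{1+x_j}\leq\frac{2\alpha}{1-\alpha}\sum_j\frac1{\lambda_j}<\infty,
\]
uniformly in $n$. If $T_n$ were consistent in all the models, then $P'(T_n\leq\mu+\alpha/2)\to0$, and
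$P(T_n>\mu+\alpha/2)\to0$ by dominated convergence. This contradicts \eqref{BH}.
\proofend

\begin{Rem}
Let $S$ be the set of odd numbers and $\theta_s=\lceil s^\gamma\rceil$, $\gamma\geq0$. Then $\lambda_j$ is of
order $j^\gamma$. The offspring mean is estimated consistently for every $\gamma$, while the innovation mean
can be estimated consistently if and only if $\gamma\leq1$.
\end{Rem}

\section{Appendix}\label{S_app}

\noindent{\bf Proof of Lemma \ref{L_slln}.}
Define $U_j=X_{t_j}$, $V_j$, $d_j$ and $e_j$ as in Section \ref{S_add}. Call a sequence $(\zeta_j)$
\emph{null} if $N^{-1}\sum_{j\leq N}c_j\zeta_j\to0$ a.s.\ for every bounded non-random sequence $(c_j)$. The
variable $f_j(U_{j-1},U_j)$ is a linear combination, with bounded coefficients, of $1$ and
\[
 e_j,\qquad V_{j-1}e_j,\qquad V_{j-1},\qquad e_j^2-v(1-\alpha^{2d_j}),\qquad V_{j-1}^2-v .
\]
These five variables are centred for the stationary process. So it suffices to show that the five sequences
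are null.

By Chow's theorem, martingale differences bounded in $L_{4/3}$ are null. This covers $e_j$, and also
$V_{j-1}e_j$, because
\[
 \EE|V_{j-1}e_j|^{4/3}\leq\EE\big[|V_{j-1}|^{4/3}\sigma^2_{d_j}(U_{j-1})^{2/3}\big]
 \leq C\,\EE(1+U_{j-1})^2 .
\]

Suppose next that $\zeta_j=q_j\zeta_{j-1}+\eta_j$, where $q_j\in[0,\alpha]$ is non-random, $(\eta_j)$ is null
and $\zeta_N/N\to0$ a.s. Then $(\zeta_j)$ is null. Indeed, the sequence
$\tilde c_j=\sum_{i\geq j}c_iq_{j+1}\cdots q_i$ is bounded, and
\[
 \sum_{j=1}^Nc_j\zeta_j=\sum_{j=1}^N\tilde c_j\eta_j+\tilde c_1q_1\zeta_0-\tilde c_{N+1}q_{N+1}\zeta_N .
\]
By the domination in fact (b) and the Borel--Cantelli lemma, $U_N^2/N\to0$ a.s. Hence
$V_j=\alpha^{d_j}V_{j-1}+e_j$ is null.

Write $e_j=e_j'+e_j''$, where $e_j'$ is the conditionally centred binomial summand and $e_j''$ is the centred
variable $J_{t_{j-1},t_j}$. The variables $(e_j')^2-\EE((e_j')^2\,|\,\cF_{t_{j-1}})$ and $e_j'e_j''$ are
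martingale differences with conditional second moments at most $C(1+U_{j-1}^2)$, so they are null. The
variables $(e_j'')^2$ are independent and stochastically dominated by the integrable variable $(\tX+m)^2$.
Independent variables dominated in this way satisfy the strong law after centring
\cite[Theorem 2.19]{HalHey}, so $(e_j'')^2-\EE(e_j'')^2$ is null. Therefore
$e_j^2-\sigma^2_{d_j}(U_{j-1})$ is null. By \eqref{condmom}, so is $e_j^2-v(1-\alpha^{2d_j})$. Finally,
\[
 V_j^2-v=\alpha^{2d_j}(V_{j-1}^2-v)+2\alpha^{d_j}V_{j-1}e_j+\big(e_j^2-v(1-\alpha^{2d_j})\big),
\]
and the recursion argument shows that $V_j^2-v$ is null.
\proofend

\noindent{\bf Proof of Lemma \ref{L_wlln}.}
We have $|W_k|\leq C|X_k-\EE X_k|+|Z_k-z_k|/s_k$. As $Z_k$ is a sum of independent Bernoulli variables,
$\EE(Z_k-z_k)^4\leq\var Z_k+3(\var Z_k)^2\leq Cs_k^4$. Together with fact (b), this shows that the family
$(|W_k|^3)_{k\geq2}$ is uniformly integrable.

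Let $l=k+h>k\geq2$. By fact (a) we may write $Y_l=\sum_{i\leq Y_k}\chi_i+J$, where the $\chi_i$ are Bernoulli
with mean $\alpha^h$, and $Y_k,J,\chi_1,\chi_2,\dots$ are independent. Replacing $Y_k$ by an independent copy
produces a variable $Y_l'$ which is independent of $Y_k$ and satisfies $\EE|Y_l-Y_l'|\leq2\alpha^hs_k$. By
\eqref{sizes},
\[
 s_l^2\geq\alpha^h(1-\alpha^h)\EE Y_k\geq c\,\alpha^hs_k^2 .
\]
So $\EE|Y_l-Y_l'|/s_l\leq C\alpha^{h/2}$. For a bounded Lipschitz function $f$ it follows that
$|\cov(f(W_k),f(W_l))|\leq C_f\alpha^{h/2}$, whence
\[
 \var\sum_kp_{N,k}f(W_k)\leq C_f\sum_kp_{N,k}^2\to0 .
\]
Take $f(w)=\max(-L,\min(w,L))^r$. By uniform integrability, the $L_1$-error caused by this truncation tends
to zero as $L\to\infty$, uniformly in $N$. This proves the first limit. For $\theta\equiv0$ and $k\geq2$, the
variable $X_k^r$ is a polynomial in $W_k$ with bounded coefficients. Since $\EE X_k^r\to\EE\tX^r$ and
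$\sup_k|p_{N,k}|\to0$, the second limit follows.
\proofend

\noindent{\bf Proof of Lemma \ref{L_clt}.}
The argument is Jakubowski's principle of conditioning \cite{Jak}. Fix $t\in\RR$, and put
$\phi_{N,j}=\EE(e^{ith_{N,j}e_j}\,|\,\cF_{k_j})$. By fact (a), with $d=l_j-k_j$, this is a product of
$Y_{k_j}$ characteristic functions of centred Bernoulli variables and one of the centred $J_d$, all evaluated
at $th_{N,j}$. For a centred variable $\zeta$,
\[
 \big|\EE e^{iu\zeta}-1+\tfrac12u^2\var\zeta\big|\leq u^2\,\EE\big[\zeta^2\min(1,|u\zeta|)\big].
\]
For centred Bernoulli variables the right side is at most $|u|^3\var\zeta$. The variables $J_d^2$ are
uniformly integrable, and the non-zero values of $\var J_d$ are bounded below, since $\var J_d$ increases in
$d$. So for all these variables $\log\EE e^{iu\zeta}=-\frac12u^2\var\zeta\,(1+o(1))$ uniformly as $u\to0$.
The assumptions of the lemma now give
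\[
 \prod_{j\leq N}\phi_{N,j}\stoch\phi:=e^{-t^2s^2/2}.
\]
Let $E\in\cF_k$. The finitely many terms with $k_j<k$ tend to zero in probability, so we may set $h_{N,j}=0$
for them. Let $\nu$ be the largest $j\leq N$ with $\prod_{i\leq j}|\phi_{N,i}|\geq\phi/2$. Then
$\{\nu\geq j\}\in\cF_{k_j}$ and $\PP(\nu=N)\to1$. The product
$\prod_{j\leq\nu}e^{ith_{N,j}e_j}/\phi_{N,j}$ is bounded by $2/\phi$, and successive conditioning shows that
its conditional mean given $\cF_k$ is one. By bounded convergence,
\[
 \EE\Big[\mathbf 1_E\exp\Big(it\sum_{j\leq N}h_{N,j}e_j\Big)\Big]\to\PP(E)\,\phi ,
\]
which is the assertion.
\proofend

\end{document}
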